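# A Short Convergence Proof for an Iterative Method for Set-Valued Mixed Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Shemas and Billups showed that their step size method for generalized nonlinear set-valued mixed quasi-variational inequalities converges strongly to a solution. They assume closed values, Lipschitz and strong monotonicity conditions, an inequality among the associated constants, vanishing selection tolerances, and step sizes with divergent sum. This paper gives a short proof under the same hypotheses, after a necessary correction of one misprinted constant. The length of each sufficiently late step is bounded by a fixed multiple of the decrease in the residual, so convergence follows from one telescoping sum.

## 1 Introduction

Many extensions of the variational inequality problem are instances of the generalized nonlinear set-valued mixed quasi-variational inequality (GNSVMQVI) of Huang, Bai, Cho and Kang [4]. To state it, let $H$ be a real Hilbert space, and let $2^H$ be the family of its subsets, including the empty set. The data are mappings $S,T,G:H\to 2^H$, $p:H\to H$, $N:H\times H\to H$ and $A:H\times H\to 2^H$, with $A(\cdot,z)$ maximal monotone for every $z$. One seeks $u\in H$, $x\in S(u)$, $y\in T(u)$ and $z\in G(u)$ such that

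$$0\in N(x,y)+A(p(u),z). \tag{1}$$

In particular, $A(p(u),z)$ must be nonempty.

Al-Shemas and Billups [1] added step sizes $\alpha_n\in(0,1]$ to the algorithm of [4]. Their main result [1, Theorem 4.5] gives strong convergence when $\sum\alpha_n=\infty$, under the hypotheses listed in Theorem 4.3 below. An extension to $H$-monotone mappings appears in [9]. Our comparison is with the proof in [1], which is the only one we have seen.

The difficulty is that $\alpha_n$ may tend to zero, so the steps need not shrink geometrically. In [1], the step size is carried through the Hilbert space estimates with the help of a scalar lemma, and the residual is bounded by a product. The indices are then divided into blocks on which the step sizes sum to between 1 and 2. The inequality of arithmetic and geometric means gives an exponential bound on each block, and a geometric series over the blocks shows that the iterates are Cauchy.

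None of these devices is needed. The iterate $u_{n+1}$ lies on the segment from $u_n$ to the point $w_n$ that a full step would reach. A step of length $d$ therefore brings the iterate exactly $d$ closer to this target, while for large $n$ the target moves by at most $qd$, with $q<1$ fixed. The distance between iterate and target thus falls by at least $(1-q)d$. Since that distance is nonnegative, the whole path has finite length.

This idea comes from metric fixed point theory. Bounding a step by the decrease of a potential is the method of Caristi [2], and Clarke [3] used points on the segment between a point and its image to treat directional contractions. The same triangle inequality shows that the residuals of Mann iterates of a nonexpansive mapping do not increase; see Ishikawa [5]. The closest set-valued form we know is in Pasicki [8, Theorems 3.7 and 3.9, Corollary 3.11], where it gives existence of fixed points of inward contractions. Here we apply it to the sequences prescribed by the algorithm. Our bound on the motion of the target is the usual full step estimate, as in [4] and [1, (15)–(19)]. The only outside result used in the proof is Minty's theorem, which is already needed to define the algorithm.

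One correction to the statement in [1] is required. Its condition (11) is printed with $-2\rho\xi$ under the second square root, whereas its proof uses $-2\rho\zeta$, both in (18) and in the definition of $\theta_n$. We use $\zeta$. Remark 4.4 shows that the statement with $\xi$ is false.

## 2 Preliminaries

Fix $\rho>0$. For $z\in H$, denote the resolvent of $A(\cdot,z)$ by

$$J_z:=(I+\rho A(\cdot,z))^{-1}.$$

By Minty's theorem [6], the resolvent of a maximal monotone mapping is single-valued, defined on all of $H$, and nonexpansive.

For $F:H\to2^H$, put $\operatorname{dom}(F):=\{u\mid F(u)\ne\emptyset\}$. For $\Gamma,\Lambda\subseteq H$, put $\operatorname{dist}(v\mid\Lambda):=\inf_{v'\in\Lambda}\|v-v'\|$ and

$$M(\Gamma,\Lambda):=\max\Big\{\sup_{v\in\Gamma}\operatorname{dist}(v\mid\Lambda),\ \sup_{v\in\Lambda}\operatorname{dist}(v\mid\Gamma)\Big\}\in[0,\infty],$$

where $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

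## 3 Iterative Algorithm

Define $W:H^4\to H$ by

$$W(u,x,y,z):=u-p(u)+J_z\big(p(u)-\rho N(x,y)\big).$$

By the definition of $J_z$, the equation $W(u,x,y,z)=u$ says that $p(u)-\rho N(x,y)\in p(u)+\rho A(p(u),z)$. This gives the fixed point formulation of [4]:

$$W(u,x,y,z)=u\quad\Longleftrightarrow\quad 0\in N(x,y)+A(p(u),z). \tag{2}$$

Let $D$ be the interior of $\operatorname{dom}(S)\cap\operatorname{dom}(T)\cap\operatorname{dom}(G)$. The method of [1], with its stopping test omitted, is as follows.

**Algorithm 1**

**Step 0** Take $u_0\in D$, $x_0\in S(u_0)$, $y_0\in T(u_0)$, $z_0\in G(u_0)$, and $n=0$.

**Step 1** Put $w_n:=W(u_n,x_n,y_n,z_n)$ and

$$u_{n+1}:=u_n+\alpha_n(w_n-u_n), \tag{3}$$

with $\alpha_n\in(0,1]$ such that $u_{n+1}\in D$.

**Step 2** Take $\epsilon_{n+1}\ge0$ and $x_{n+1}\in S(u_{n+1})$, $y_{n+1}\in T(u_{n+1})$, $z_{n+1}\in G(u_{n+1})$ with

$$\begin{aligned}
\|x_{n+1}-x_n\|&\le(1+\epsilon_{n+1})\,M(S(u_{n+1}),S(u_n)),\\
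\|y_{n+1}-y_n\|&\le(1+\epsilon_{n+1})\,M(T(u_{n+1}),T(u_n)),\\
\|z_{n+1}-z_n\|&\le(1+\epsilon_{n+1})\,M(G(u_{n+1}),G(u_n)).
\end{aligned}$$

Increase $n$ by one and go to Step 1.

**Discussion** Step 1 is possible because $D$ is open. Step 2 is a selection rule of the type introduced by Nadler [7]. For closed-valued mappings it is possible whenever $\epsilon_{n+1}>0$: if the relevant value of $M$ is positive, use the definition of the infimum, and if it is zero, keep the previous point.

## 4 Existence and Convergence Theorem

**Definition 4.1** A mapping $g:H\to H$ is *$\sigma$-Lipschitz* if $\|g(u)-g(u')\|\le\sigma\|u-u'\|$ for all $u,u'\in H$. It is *$\delta$-strongly monotone* if $\langle g(u)-g(u'),u-u'\rangle\ge\delta\|u-u'\|^2$ for all $u,u'\in H$.

**Definition 4.2** A mapping $S:H\to2^H$ is *$M$-Lipschitz* with constant $\eta$ if $M(S(u),S(u'))\le\eta\|u-u'\|$ for all $u,u'\in H$. It is *$\zeta$-strongly monotone with respect to the first argument of $N$* if

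$$\langle N(x,y)-N(x',y),u-u'\rangle\ge\zeta\|u-u'\|^2$$

for all $u,u',y\in H$, $x\in S(u)$ and $x'\in S(u')$.

**Theorem 4.3** *Assume the following, with all constants positive.*

1. *$N$ is $\beta$-Lipschitz in its first argument and $\xi$-Lipschitz in its second.*
2. *$S,T,G$ have closed values and are $M$-Lipschitz with constants $\eta,\gamma,\mu$, and $D\neq\emptyset$.*
3. *$S$ is $\zeta$-strongly monotone with respect to the first argument of $N$.*
4. *$p$ is $\delta$-strongly monotone and $\sigma$-Lipschitz.*
5. *$\|J_z(v)-J_{z'}(v)\|\le\lambda\|z-z'\|$ for all $v,z,z'\in H$.*

*Assume also that*

$$\theta:=1-2\sqrt{1-2\delta+\sigma^2}-\sqrt{1-2\rho\zeta+\rho^2\beta^2\eta^2}-\lambda\mu-\rho\xi\gamma>0. \tag{4}$$

*Then problem (1) has a solution. Moreover, in every run of Algorithm 1 with $\epsilon_n\to0$ and $\sum\alpha_n=\infty$, the sequence $(u_n,x_n,y_n,z_n)$ converges strongly to a solution.*

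**Proof** Such runs exist. Indeed, $M(\Gamma,\emptyset)=\infty$ for $\Gamma\ne\emptyset$, so hypothesis 2 forces $D=H$, and one may take $\alpha_n=1$ and $\epsilon_n=1/n$. It therefore suffices to prove the last assertion.

Put $d_n:=\|u_{n+1}-u_n\|$, $r_n:=\|w_n-u_n\|$ and $t_n:=1+\epsilon_{n+1}$. Step 2 and hypothesis 2 give

$$\|x_{n+1}-x_n\|\le t_n\eta d_n,\qquad \|y_{n+1}-y_n\|\le t_n\gamma d_n,\qquad \|z_{n+1}-z_n\|\le t_n\mu d_n. \tag{5}$$

Hypothesis 5 and nonexpansiveness give

$$\|J_z(v)-J_{z'}(v')\|\le\|v-v'\|+\lambda\|z-z'\|. \tag{6}$$

In particular, $W$ is continuous.

*Motion of the target.* Fix $n$ and write

$$\begin{aligned}
h&:=u_{n+1}-u_n, & b&:=\rho\big(N(x_{n+1},y_n)-N(x_n,y_n)\big),\\
a&:=p(u_{n+1})-p(u_n), & c&:=\rho\big(N(x_{n+1},y_{n+1})-N(x_{n+1},y_n)\big).
\end{aligned}$$

Expanding the squares and using hypotheses 1, 3 and 4 with (5), we get

$$\|h-a\|^2\le(1-2\delta+\sigma^2)d_n^2,\qquad \|h-b\|^2\le(1-2\rho\zeta+\rho^2\beta^2\eta^2t_n^2)d_n^2,$$

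and also $\|c\|\le\rho\xi\gamma t_nd_n$. Hence, by (6),

$$\begin{aligned}
\|w_{n+1}-w_n\|&\le\|h-a\|+\|a-b-c\|+\lambda\|z_{n+1}-z_n\|\\
&\le2\|h-a\|+\|h-b\|+\|c\|+\lambda\mu t_nd_n\ \le\ q_nd_n,
\end{aligned}$$

where

$$q_n:=2\sqrt{1-2\delta+\sigma^2}+\sqrt{1-2\rho\zeta+\rho^2\beta^2\eta^2t_n^2}+(\rho\xi\gamma+\lambda\mu)t_n\ \longrightarrow\ 1-\theta.$$

*Finite length.* By (3), $u_{n+1}$ lies on the segment from $u_n$ to $w_n$, so $\|w_n-u_{n+1}\|=r_n-d_n$. For all large $n$ we have $q_n\le1-\theta/2$, and then

$$r_{n+1}\le\|w_{n+1}-w_n\|+\|w_n-u_{n+1}\|\le q_nd_n+r_n-d_n\le r_n-\tfrac{\theta}{2}\,d_n. \tag{7}$$

Since $r_n\ge0$, summing (7) gives $\sum d_n<\infty$. By (5), the increments of all four sequences are absolutely summable. Thus $(u_n,x_n,y_n,z_n)$ converges strongly to some $(u,x,y,z)$.

*The limit is a solution.* We have $\operatorname{dist}(x\mid S(u))\le\|x-x_n\|+\eta\|u_n-u\|\to0$, and $S(u)$ is closed, so $x\in S(u)$. In the same way, $y\in T(u)$ and $z\in G(u)$. By continuity, $r_n\to r:=\|W(u,x,y,z)-u\|$. Since $\sum\alpha_nr_n=\sum d_n<\infty$ while $\sum\alpha_n=\infty$, we must have $r=0$. By (2), $(u,x,y,z)$ solves (1). □

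The next two remarks concern the hypotheses and play no part in the proof.

**Remark 4.4** The constant $\zeta$ in (4) cannot be replaced by $\xi$, as it is in the printed condition [1, (11)]. Regard $H=\mathbb C$ as a real Hilbert space, and let $\omega=e^{i\pi/3}$. Take

$$p(u)=u,\qquad S(u)=\{u\},\qquad T(u)=G(u)=A(u,z)=\{0\},\qquad N(x,y)=\omega x+y.$$

Hypotheses 1–5 hold with $\rho=\beta=\xi=\eta=\delta=\sigma=1$ and $\zeta=\gamma=\lambda=\mu=1/2$. The printed expression equals $1/4>0$. However, for $\alpha_n=1$ and $\epsilon_n=0$ the algorithm gives $u_{n+1}=(1-\omega)u_n=e^{-i\pi/3}u_n$, which does not converge if $u_0\ne0$.

**Remark 4.5** As noted in the proof, the $M$-Lipschitz condition of [1], together with $D\ne\emptyset$, rules out empty values of $S,T,G$. To admit them, one may impose that condition only between points of each mapping's domain, and require the three graphs to be closed. Under the other hypotheses, every run with $\epsilon_n\to0$ and $\sum\alpha_n=\infty$ still converges to a solution, although the existence of such a run must now be assumed. Indeed, (5) involves only iterates, and the closed graphs give $x\in S(u)$, $y\in T(u)$ and $z\in G(u)$. The rest of the convergence proof is unchanged.

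## 5 Summary

We have proved the theorem of Al-Shemas and Billups, with its misprint corrected and no added hypothesis, from the full step estimate and the single inequality (7). That inequality is an additive form of the recursion [1, (22)]. Deriving it on the segment from $u_n$ to $w_n$ keeps the step sizes out of the Hilbert space estimates, which removes the scalar lemma [1, Lemma 4.4]. Summing it removes the products, the blocks, the inequality of means and the geometric series. The divergence of $\sum\alpha_n$ is used only once, to show that the limiting residual is zero.

## References

[1] E. Al-Shemas and S. C. Billups. An iterative method for generalized set-valued nonlinear mixed quasi-variational inequalities. Preprint, December 26, 2001. Statement and equation numbers refer to this version.

[2] J. Caristi. Fixed point theorems for mappings satisfying inwardness conditions. *Trans. Amer. Math. Soc.*, 215:241–251, 1976.

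[3] F. H. Clarke. Pointwise contraction criteria for the existence of fixed points. *Canad. Math. Bull.*, 21(1):7–11, 1978.

[4] N.-J. Huang, M.-R. Bai, Y. J. Cho, and S. M. Kang. Generalized nonlinear mixed quasi-variational inequalities. *Comput. Math. Appl.*, 40(2-3):205–215, 2000.

[5] S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. *Proc. Amer. Math. Soc.*, 59:65–71, 1976.

[6] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[7] S. B. Nadler, Jr. Multi-valued contraction mappings. *Pacific J. Math.*, 30:475–488, 1969.

[8] L. Pasicki. Contractions, inwardness, tool theorems. arXiv:2104.12393, 2021.

[9] L.-C. Zeng, S.-M. Guu, and J.-C. Yao. An iterative method for generalized nonlinear set-valued mixed quasi-variational inequalities with $H$-monotone mappings. *Comput. Math. Appl.*, 54, 2007.
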